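# Exactly Optimal Frames for Quantized Expansions with Multiple Erasures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goyal, Kovačević, and Kelner showed that, under white quantization noise and least-squares reconstruction, tight frames minimize the average and worst-case mean-squared error (MSE) after one erasure among all frames of $M$ unit vectors in $\mathbb R^N$. This paper gives exact results for more erasures, for the same model and the same class of frames. Suppose that $M/N$ is bounded away from one and $N$ is large. For $2\le e\le\frac1{10}\log_2N$ erasures, we prove an explicit lower bound on the worst-case MSE that is attained if and only if the frame is an equiangular tight frame (ETF). When ETFs exist, they are also precisely the minimizers of the average MSE for $e=3$ and $e=4$. For $e=2$, both conclusions hold whenever $M\ge N+2$. The ranges are essentially the best possible: in arbitrarily large dimensions, the worst-case statement fails at about $4\log_2N$ erasures, and the average-case statement fails for every fixed $e\ge5$.

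## 1. INTRODUCTION

A frame expansion turns $N$ real numbers into $M>N$ coefficients, which can be quantized and sent in separate packets. If a few packets are lost, the receiver can usually still estimate the signal. The price of the losses is an amplification of the quantization noise, and the design problem is to choose the frame that makes this amplification smallest.

Goyal, Kovačević, and Kelner solved the problem for one erasure [6, Theorem 4.4]. Among frames of unit vectors, the average MSE is minimum exactly for the tight frames, and these also minimize the worst-case MSE. They noted that tightness no longer suffices with two erasures, and for multiple erasures they considered only tight frames.

Later work points to equiangular tight frames. Holmes and Paulsen [10] proved that ETFs are the best uniform tight frames for two erasures, as measured by the norm of an error operator; see also [16, 17]. Bodmann and Paulsen [3] studied this norm for more erasures through the sign patterns of the Gram matrix. Kutyniok, Pezeshki, Calderbank, and Liu [13] treated tight fusion frames with an estimator that is not adapted to the erasures. In these works, a frame competes at $e$ erasures only if it is already optimal for fewer.

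For random erasures, Haikin and Zamir [9] reported evidence that ETFs are optimal, for a related criterion, in every dimension in which they exist. Inequalities for low spectral moments [8] and limit theorems for random subframes [12] support the broader conjecture of ETF superiority; see [7] for a survey.

Here we ask for exact minimizers of the least-squares MSE at a given number of erasures. Every frame of unit vectors is allowed to compete, tight or not.

**EXAMPLE 1.1.** Let $N=3$ and $M=6$. The vectors $(e_i\pm e_j)/\sqrt2$, $i<j$, form a tight frame. So do unit vectors along the six axes of a regular icosahedron, and the second frame is equiangular. With unit noise variance, their MSEs are as follows.

| Erasures | None | One | Two, average | Two, worst case |
|---|---|---|---|---|
| $(e_i\pm e_j)/\sqrt2$ | $1/2$ | $2/3$ | $91/90$ | $19/18$ |
| Icosahedral | $1/2$ | $2/3$ | $1$ | $1$ |

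We will see that no six unit vectors in $\mathbb R^3$ improve on any entry of the second row.

Section 2 expresses the MSE through a projection matrix. Section 3 treats two erasures for all $M\ge N+2$. Section 4 contains the main results, which require large $N$ and redundancy bounded away from one. They cover the worst case for up to $\frac1{10}\log_2N$ erasures and, when an ETF exists, the average for three and four erasures. That section ends with examples that limit both ranges. The longer proofs are in the Appendix.

## 2. FRAME EXPANSIONS WITH ERASURES

### 2.1. The Model

We use the model and terminology of [6]. A *uniform frame* is a spanning family $\Phi=\{\varphi_i\}_{i=1}^M$ of unit vectors in $\mathbb R^N$. We assume $M>N$. Let $F$ be the $M\times N$ matrix with rows $\varphi_i^*$, and let $A=F^*F$. The frame is *tight* if $A=(M/N)I$.

Quantization adds uncorrelated errors of mean zero and variance $\sigma^2$ to the components of $Fx$. The components indexed by a set $E$ are erased, and the receiver applies the pseudoinverse of the remaining rows of $F$. By [6, Eq. (24)], the MSE per component is

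$$
\mathrm{MSE}_E=\frac{\sigma^2}{N}\operatorname{tr}\Big(A-\sum_{i\in E}\varphi_i\varphi_i^*\Big)^{-1}.\tag{1}
$$

We set $\mathrm{MSE}_E=\infty$ if the remaining vectors do not span. The average and the maximum of (1) over all sets of size $e$ are denoted by $\overline{\mathrm{MSE}}_e$ and $\mathrm{MSE}^{\max}_e$. We write $\mathrm{MSE}_0=N\sigma^2/M$ for the MSE of a uniform tight frame without erasures.

### 2.2. The MSE in Terms of a Projection

The following constants are used throughout:

$$
\gamma=\frac NM,\qquad \rho=1-\gamma,\qquad \alpha=\frac{N}{M-N},\qquad \nu=\sqrt{\frac{N}{(M-N)(M-1)}}.
$$

Define the $M\times M$ matrices

$$
G=FF^*,\quad P=FA^{-1}F^*,\quad Q=I-P,\quad W=FA^{-2}F^*,\quad H=\frac{P-\gamma I}{\rho},\quad V=P-\gamma G.
$$

A subscript $E$ on such a matrix denotes the principal submatrix indexed by $E$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. By the matrix inversion lemma, $\mathrm{MSE}_E$ is finite exactly when $Q_E=\rho(I-H_E)$ is positive definite, and then

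$$
\mathrm{MSE}_E=\frac{\sigma^2}{N}\Big(\operatorname{tr}A^{-1}+\operatorname{tr}(Q_E^{-1}W_E)\Big).\tag{2}
$$

We measure the departure from tightness and from equiangularity by

$$
\tau=\gamma^{-1}\operatorname{tr}A^{-1}-N,\qquad h_i=H_{ii},\qquad u_{ij}=H_{ij}^2-\nu^2\quad(i\ne j).
$$

**PROPERTY 2.1.** *For any uniform frame, $H$ has the eigenvalues $1$ and $-\alpha$, with multiplicities $N$ and $M-N$. Also $\sum_ih_i=0$, $V_{ii}=\rho h_i$, and*

$$
\sum_{j\ne i}u_{ij}=(1-\alpha-h_i)h_i,\qquad \sum_{j\ne i}H_{ij}V_{ij}=\rho(1-h_i)h_i,\tag{3}
$$

$$
\sum_{l\ne i,j}H_{il}H_{lj}=(1-\alpha-h_i-h_j)H_{ij}\qquad(i\ne j).\tag{4}
$$

*If $\lambda_1,\dots,\lambda_N$ are the eigenvalues of $A$, then*

$$
\tau=\sum_k\frac{(1-\gamma\lambda_k)^2}{\gamma\lambda_k},\qquad \|V\|_F^2=\sum_k(1-\gamma\lambda_k)^2.\tag{5}
$$

*Proof.* The matrix $P$ is an orthogonal projection of rank $N$, $PG=G$, and $G_{ii}=1$. This gives the first assertions, together with $H^2=(1-\alpha)H+\alpha I$ and $HV=V$. Since $\alpha=(M-1)\nu^2$, the entries of these two identities give (3) and (4). For (5), use $\sum_k\gamma\lambda_k=N$ and $V=F(A^{-1}-\gamma I)F^*$. ■

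**PROPERTY 2.2.** *Let $|E|=e$ and $\mathrm{MSE}_E<\infty$. Then*

$$
\mathrm{MSE}_E\ge\sigma^2\Big(\frac{N-e}{M}+\frac{\Psi_E}{M-N}\Big),\qquad \Psi_E=\rho\tau+\operatorname{tr}\big[(I-H_E)^{-1}(I+V_E)\big].\tag{6}
$$

*Equality holds if the frame is tight.*

*Proof.* We have

$$
W=\gamma(P+V)+Z,\qquad Z=F(A^{-1}-\gamma I)^2F^*\succeq0,\qquad \operatorname{tr}Z=\gamma\tau.\tag{7}
$$

Substitute this in (2), discard $Z$, and use $P_E=I-Q_E$. For a tight frame, $Z=0$. ■

### 2.3. Equiangular Tight Frames

An *ETF* is a uniform tight frame in which $|\langle\varphi_i,\varphi_j\rangle|$ is the same for all $i\ne j$. Equivalently, it is a family of unit vectors for which all these numbers equal the Welch bound $\sqrt{(M-N)/(N(M-1))}$ [16, 18]. A tight frame has $H=\alpha(G-I)$, so $\Phi$ is an ETF if and only if $\tau=0$ and every $u_{ij}=0$.

For any uniform frame, let $S=(s_{ij})$ have zero diagonal and $s_{ij}=\operatorname{sign}H_{ij}$ for $i\ne j$, with $\operatorname{sign}0=1$. As in the theory of two-graphs [15], a set $E$ is *coherent* if $s_{ij}s_{jl}s_{li}=1$ for all distinct $i,j,l\in E$. Equivalently, conjugation by a diagonal sign matrix makes all off-diagonal entries of $S_E$ equal to $1$. In that case $S_E$ has the eigenvalues $e-1$ and $-1$, the second with multiplicity $e-1$.

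For $(e-1)\nu<1$, define

$$
\Psi^\star=\frac{e-1}{1+\nu}+\frac1{1-(e-1)\nu}=e+\frac{e(e-1)\nu^2}{(1+\nu)(1-(e-1)\nu)}.
$$

Let $B_e$ be the right side of (6) with $\Psi^\star$ in place of $\Psi_E$. Explicitly,

$$
B_e=\left(1+\frac{e}{M-N}+\frac{e(e-1)M}{(M-N)^2(M-1)(1+\nu)(1-(e-1)\nu)}\right)\mathrm{MSE}_0.\tag{8}
$$

The next property is the MSE counterpart of an operator-norm bound in [3].

**PROPERTY 2.3.** *Let $\Phi$ be an ETF, $|E|=e$, and $(e-1)\nu<1$. Then $\mathrm{MSE}_E\le B_e$, with equality if and only if $E$ is coherent.*

*Proof.* Here $\Psi_E=\sum_{k\ge0}\nu^k\operatorname{tr}S_E^k$. Every term is largest when $E$ is coherent, and the term $k=3$ is strictly smaller otherwise. ■

## 3. MSE WITH TWO ERASURES

The optimal MSE with one erasure is $(1+1/(M-N))\mathrm{MSE}_0$ [6]. The bound for two erasures has a similar form and needs no assumption on the dimension.

**THEOREM 3.1.** *Let $M\ge N+2$. Every uniform frame satisfies*

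$$
\mathrm{MSE}_2^{\max}\ge\overline{\mathrm{MSE}}_2\ge\Big(1+\frac{2}{M-N-1}\Big)\mathrm{MSE}_0=B_2.
$$

*Each of $\mathrm{MSE}_2^{\max}$ and $\overline{\mathrm{MSE}}_2$ equals $B_2$ if and only if the frame is an ETF.*

*Proof.* See Appendix A.1. ■

For tight frames this follows from convexity alone. To include the others, we weight each erasure pattern by a determinant, as in volume sampling [1].

## 4. MSE WITH $e$ ERASURES

### 4.1. Worst-Case MSE

With three or more erasures, the MSE of an ETF depends on the signs of the erased inner products. One might hope to improve the worst case by shrinking the inner products in the most harmful patterns and enlarging others. The main theorem shows that no frame gains anything in this way.

**THEOREM 4.1.** *For every $r_0>1$ there is an $N_0$ with the following property. Let $N\ge N_0$, $M\ge r_0N$, and*

$$
2\le e\le\tfrac1{10}\log_2N.
$$

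*Then every uniform frame of $M$ vectors in $\mathbb R^N$ satisfies*

$$
\mathrm{MSE}_e^{\max}\ge B_e,
$$

*with equality if and only if it is an ETF.*

*Proof.* See Appendices A.2–A.4. ■

Thus, whenever an ETF of the given size exists, the minimax frames for each $e$ in this range are exactly the ETFs. For example, Paley's conference matrices give ETFs with $M=2N$ whenever $M-1$ is a prime power congruent to $1$ modulo $4$ [16].

The proof starts from a frame with $\mathrm{MSE}_e^{\max}\le B_e$. Such a frame is nearly tight and nearly equiangular. After a few indices are set aside, every pair of indices lies in about the same number of coherent sets. On a coherent set, $\Psi_E-\Psi^\star$ is essentially a sum over pairs, and the total over all pairs is essentially zero. A sum of this kind cannot be nonpositive on every coherent set unless all of its terms vanish.

### 4.2. Average MSE

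**THEOREM 4.2.** *For every $r_0>1$ there is an $N_0$ with the following property. Let $N\ge N_0$ and $M\ge r_0N$, and suppose that an ETF of $M$ vectors in $\mathbb R^N$ exists. Then, for $e=3$ and for $e=4$, a uniform frame minimizes $\overline{\mathrm{MSE}}_e$ among all uniform frames if and only if it is an ETF.*

*Proof.* See Appendix A.5. ■

The number four has a combinatorial origin. On four vertices, the only nonempty graphs with all degrees even are the triangles and the four-cycles. The quadratic equation satisfied by $H$ controls the sums of products of its entries over these graphs. It does not determine the corresponding sum for the complete graph on five vertices.

### 4.3. Limits of Equiangular Design

Beyond the ranges of Theorems 4.1 and 4.2, ETFs of the same size can perform differently.

**THEOREM 4.3.** *Let $v$ be a power of $2$, $N=v(v-1)/2$, and $M=v^2$.*

*(a) If $4\log_2M+6\le e\le v$, there is an ETF with $\mathrm{MSE}_e^{\max}=B_e$ and another with $\mathrm{MSE}_e^{\max}<B_e$.*

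*(b) For each fixed $e\ge5$ and all sufficiently large $v$, there are two ETFs with different values of $\overline{\mathrm{MSE}}_e$.*

*Proof.* See Appendix A.6. ■

So the logarithmic range in Theorem 4.1 is correct up to a constant factor, and Theorem 4.2 does not extend to any $e\ge5$. Some condition on the dimension is also needed for four erasures.

**EXAMPLE 4.1.** For $v=4$, the construction in Appendix A.6 gives an ETF of $16$ vectors in $\mathbb R^6$, four of which sum to zero. If $G'$ is its Gram matrix, then $\frac85(I-\frac38G')$ is the Gram matrix of an ETF of $16$ vectors in $\mathbb R^{10}$ with $Q=\frac38G'$. Some $Q_E$ with $|E|=4$ is singular, so this ETF has $\overline{\mathrm{MSE}}_4=\infty$. A frame in general position has a finite average.

## 5. CONCLUDING COMMENTS

For least-squares reconstruction in large dimensions, with redundancy bounded away from one, equiangular tightness plays the part for several erasures that tightness plays for one. Where ETFs exist, it characterizes the minimax frames from two up to logarithmically many erasures, and the average-case optimal frames for two, three, and four.

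Several questions remain. The values of $N_0$ produced by the proofs are large, and we have not tried to reduce them. The best constant in front of $\log_2N$ in Theorem 4.1 is not determined. When no ETF exists, the bounds of Theorems 3.1 and 4.1 are strict and do not identify the optimum. Finally, Theorem 4.3 shows that some ETFs are suboptimal outside the stated ranges, but it leaves open whether a well-chosen ETF is still optimal there.

## APPENDIX

Sums over $i\ne j$ run over ordered pairs.

### A.1. Proof of Theorem 3.1

Put $R=M-N$, so that $1-\nu^2=M(R-1)/(R(M-1))$. Substitution in (8) gives the stated value of $B_2$. By Property 2.3, an ETF attains it for every pair $E$.

For the lower bound, we may assume that every $Q_E$ with $E=\{i,j\}$ is positive definite. Put $d_E=\det Q_E$ and $c_E=Q_{ij}/\sqrt{Q_{ii}Q_{jj}}$, and let $\langle\cdot\rangle$ denote the average over pairs.

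Let $Y$ consist of the two erased rows of $F$. Then $\operatorname{tr}(Q_E^{-1}P_E)$ is the Frobenius inner product of $Q_E^{-1/2}YA^{-1}$ and $Q_E^{-1/2}Y$. The Cauchy–Schwarz inequality therefore gives

$$
\big\langle\sqrt{d_E}\,\operatorname{tr}(Q_E^{-1}P_E)\big\rangle^2\le\big\langle\operatorname{tr}(Q_E^{-1}W_E)\big\rangle\,\big\langle d_E\operatorname{tr}(Q_E^{-1}G_E)\big\rangle.\tag{A.1}
$$

Since $\operatorname{tr}Q=R$ and $QG=0$, the last factor is

$$
\langle Q_{ii}+Q_{jj}-2Q_{ij}G_{ij}\rangle=\frac{2R}M+\frac{2R}{M(M-1)}=\frac{2R}{M-1}.
$$

For the left side of (A.1), we have

$$
\sqrt{d_E}\,\operatorname{tr}(Q_E^{-1}P_E)=\frac{Q_{ii}+Q_{jj}}{\sqrt{d_E}}-2\sqrt{d_E}\ge\frac2{\sqrt{1-c_E^2}}-2\sqrt{d_E}.
$$

The matrix with entries $Q_{ij}/\sqrt{Q_{ii}Q_{jj}}$ has trace $M$ and rank $R$. Its squared Frobenius norm is thus at least $M^2/R$, which means that $\langle c_E^2\rangle\ge\nu^2$. Also,

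$$
\langle d_E\rangle=\frac{(\operatorname{tr}Q)^2-\operatorname{tr}Q^2}{M(M-1)}=\rho^2(1-\nu^2).
$$

Two applications of Jensen's inequality give

$$
\big\langle\sqrt{d_E}\,\operatorname{tr}(Q_E^{-1}P_E)\big\rangle\ge\frac2{\sqrt{1-\nu^2}}-2\rho\sqrt{1-\nu^2}=\frac{2N}{(M-1)\sqrt{1-\nu^2}}.
$$

Now (A.1) yields $\langle\operatorname{tr}(Q_E^{-1}W_E)\rangle\ge2N^2/(M(R-1))$. By (5), $\operatorname{tr}A^{-1}\ge N^2/M$, and the bound follows from (2).

Equality forces $\tau=0$. By strict convexity, it also forces $c_E^2$ to be constant. The frame is then an ETF. ■

### A.2. A Preliminary Bound

In Appendices A.2, A.4, and A.5, we assume that $M\ge r_0N$, that $2\le e\le\frac1{10}\log_2N$, and that $N$ is large in terms of $r_0$. Positive constants $c,C$ and the constants in $O(\cdot)$ depend only on $r_0$. In particular,

$$
\rho\ge c,\qquad \alpha\le C,\qquad\|H\|\le C,\qquad\frac{\sqrt N}{M}\le\nu\le\frac C{\sqrt N},\qquad\Psi^\star\le e+2e^2\nu^2.\tag{A.2}
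$$

**LEMMA A.1.** *If $\overline{\mathrm{MSE}}_e\le B_e$, then*

$$
\tau\le Ce^2\nu^2\qquad\text{and}\qquad\|V\|_F^2+\sum_ih_i^2\le C\tau.
$$

*Proof.* Every $Q_E$ with $|E|=e$ is positive definite, so $Q_E^{-1}\succeq\rho^{-1}(I+H_E)$. Put $p_1=e/M$ and $p_2=e(e-1)/(M(M-1))$. The average of $\operatorname{tr}((I+H_E)W_E)$ is

$$
p_1\operatorname{tr}W+p_2\operatorname{tr}(HW)+(p_1-p_2)\sum_ih_iW_{ii}.
$$

Here $HW=W\succeq0$ and $\operatorname{tr}W\ge\gamma N$. By (7) and $h_i\ge-\alpha$,

$$
\sum_ih_iW_{ii}=2\gamma\rho\sum_ih_i^2+\sum_ih_iZ_{ii}\ge-\alpha\gamma\tau.
$$

Hence (2) gives

$$
N+e\alpha+\Big(1-\frac{e\alpha}{M-N}\Big)\tau\le\frac{M}{\sigma^2}\overline{\mathrm{MSE}}_e\le N+e\alpha+\frac{2e^2\nu^2}{\rho}.
$$

This proves the first bound. In particular $\tau\le1/2$, so (5) gives $\gamma\lambda_k\le2$ for all $k$, and then $\|V\|_F^2\le2\tau$. Finally, $h_i=V_{ii}/\rho$. ■

### A.3. Two Combinatorial Lemmas

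For a symmetric array $(g_{ij})$ and an index set $K$, write

$$
g(K)=\sum_{i\ne j\in K}g_{ij},\qquad |g|(K)=\sum_{i\ne j\in K}|g_{ij}|.
$$

The first lemma recovers pair weights from the $e$-subsets of an $(e+2)$-set. This device is used, in dual form, for fractional clique decompositions [2].

**LEMMA A.2.** *Let $e\ge2$, $|K|=e+2$, $\zeta\ge0$, and $c_e=2e(e+1)+1$. If $g(E)\le\zeta$ for every $e$-subset $E$ of $K$, then*

$$
|g|(K)\le-c_e\,g(K)+6(c_e+1)\zeta.
$$

*Proof.* First let $\zeta=0$. Averaging over $e$-subsets shows that $g(K)\le0$ and $g(K\setminus\{i\})\le0$. From

$$
2g_{ij}=g(K)-g(K\setminus\{i\})-g(K\setminus\{j\})+g(K\setminus\{i,j\})
$$

we obtain $2\max(g_{ij},0)\le-g(K\setminus\{i\})-g(K\setminus\{j\})$. Sum over $i\ne j$, and use $\sum_ig(K\setminus\{i\})=e\,g(K)$ and $|t|=2\max(t,0)-t$. This gives $|g|(K)\le-c_eg(K)$.

In general, apply this to $g_{ij}-\zeta/(e(e-1))$ and note that $(e+2)(e+1)\le6e(e-1)$. ■

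The second lemma is the standard count of cliques in a pseudorandom graph [11]. We include a proof because the clique size must be allowed to grow.

**LEMMA A.3.** *Let $T$ be a symmetric matrix with zero diagonal and entries $\pm1$ elsewhere. Suppose that $\|T-I\|\le\beta$ and $0<\eta<1$. For an index set $X$, let $n_t(X)$ count the ordered $t$-tuples of distinct elements of $X$ whose mutual entries in $T$ all equal $1$. If $|X|\ge(2/(1-\eta))^t\beta\eta^{-3/2}$, then*

$$
(1-\eta)^{t^2}\le2^{\binom t2}|X|^{-t}n_t(X)\le(1+\eta)^{t^2}.
$$

*Proof.* We use induction on $t$, the case $t=1$ being trivial. For $x\in X$, the set $X_x=\{y\in X:T_{xy}=1\}$ has size $\frac12\big(|X|+((T-I)\mathbf 1_X)_x\big)$, and $n_t(X)=\sum_{x\in X}n_{t-1}(X_x)$.

Call $x$ atypical if $|((T-I)\mathbf 1_X)_x|>\eta|X|$. The fraction of atypical elements is at most $\beta^2/(\eta^2|X|^2)\le\eta4^{-t}$. For typical $x$, the induction hypothesis applies to $X_x$. For atypical $x$, use $0\le n_{t-1}(X_x)\le n_{t-1}(X)$ and apply it to $X$. The normalized count is then at least $(1-\eta)^{(t-1)^2+t}$ and at most

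$$
(1+\eta)^{(t-1)^2}\big[(1+\eta)^{t-1}+\eta4^{-t}2^{t-1}\big]\le(1+\eta)^{(t-1)^2+t}.
$$

Since $(t-1)^2+t\le t^2$, the lemma follows. ■

### A.4. Proof of Theorem 4.1

Assume that $\mathrm{MSE}_e^{\max}\le B_e$. We show that $\Phi$ is an ETF and has a coherent set of size $e$. Together with Property 2.3, this proves the theorem.

Write $X\lesssim Y$ for $X\le(\log N)^CY$, and $X=\tilde O(Y)$ for $|X|\lesssim Y$. This notation absorbs fixed powers of $e$. Put

$$
\epsilon=N^{-1/4},\qquad\theta=N^{-1/9},\qquad\eta=N^{-1/200}.
$$

By (6), $\Psi_E\le\Psi^\star$ whenever $|E|=e$. By Lemma A.1, $\|V\|_F\lesssim\nu$ and $|h_i|\lesssim\nu$.

**Step 1: Reduction to a sum over pairs.** Let $f_k(t)=t^k/(1-t)$. The eigenvalues of $H_E$ lie in $[-\alpha,1)$, so $f_2(H_E)\succeq\rho H_E^2$. Also $I+V_E\succeq\frac12I$. Hence

$$
e+2e^2\nu^2\ge\Psi_E\ge e+(1+\rho)\sum_{i\in E}h_i+\operatorname{tr}(H_EV_E)+\frac\rho2\|H_E\|_F^2.
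$$

It follows that $\|H_E\|_F\lesssim\sqrt\nu\lesssim\epsilon$.

Expanding the inverse in (6) gives the identity

$$
\Psi_E=\rho\tau+e+e(e-1)\nu^2+(1+\rho)\sum_{i\in E}(h_i+h_i^2)+\sum_{i\ne j\in E}(u_{ij}+H_{ij}V_{ij})+\mathcal R_E,\tag{A.3}
$$

where $\mathcal R_E=\operatorname{tr}f_3(H_E)+\operatorname{tr}(f_2(H_E)V_E)$. Put

$$
H_0=\nu S_E,\qquad\Delta=\|H_E-H_0\|_F,\qquad\delta_{ij}=\big||H_{ij}|-\nu\big|.
$$

Let $m\lesssim\epsilon$ bound the norms of both $H_E$ and $H_0$. Then $\|H_E^k-H_0^k\|_F\le km^{k-1}\Delta$, and the error in linearizing $\operatorname{tr}H_E^k$ at $H_0$ is at most $k^2m^{k-2}\Delta^2$. Summing the power series, we get

$$
\mathcal R_E=\operatorname{tr}f_3(H_0)+\operatorname{tr}\big(f_3'(H_0)(H_E-H_0)\big)+\operatorname{tr}\big(f_2(H_0)V_E\big)+\tilde O(\epsilon)(\Delta^2+\tau).\tag{A.4}
$$

Suppose first that $E$ is coherent. Then $e+e(e-1)\nu^2+\operatorname{tr}f_3(H_0)=\Psi^\star$. The only eigenvalues of $H_0$ are $(e-1)\nu$ and $-\nu$, so linear interpolation gives

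$$
f_3'(H_0)=pI+qH_0,\qquad f_2(H_0)=p'I+q'H_0.
$$

Here $p,p'=\tilde O(\nu^2)$ and $q,q'=\tilde O(\nu)$ do not depend on $E$. Moreover,

$$
\operatorname{tr}\big(H_0(H_E-H_0)\big)=\frac12\sum_{i\ne j\in E}(u_{ij}-\delta_{ij}^2),\qquad\operatorname{tr}(H_0V_E)=\sum_{i\ne j\in E}H_{ij}V_{ij}+O(\Delta\sqrt\tau).
$$

Accordingly, let $\kappa=1+\rho+p+\rho p'$, and define for all $i\ne j$

$$
z_{ij}=\Big(1+\frac q2\Big)u_{ij}+(1+q')H_{ij}V_{ij},\qquad g_{ij}=z_{ij}+\frac{\kappa(h_i+h_j)}{2(e-1)}.
$$

Let $\chi_E$ be $0$ if $E$ is coherent and $1$ otherwise. Discarding the terms $h_i^2$ in (A.3), we obtain

$$
\Psi_E-\Psi^\star\ge\rho\tau+g(E)-\tilde O(\epsilon)(\Delta^2+\tau+\chi_E\nu^2)\tag{A.5}
$$

for coherent $E$.

The same inequality holds for all other $E$. Indeed, each of the three traces in (A.4) is $\tilde O(\nu^3+\nu^2\Delta+\nu\Delta^2)$. So are $\Psi^\star-e-e(e-1)\nu^2$ and the terms of $g(E)$ that contain $p,p',q$, or $q'$. All of these fit in the error term when $\chi_E=1$.

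Next we bound $\Delta$. We have $|u_{ij}|=\delta_{ij}(|H_{ij}|+\nu)$. So either $\delta_{ij}\le4|V_{ij}|$, or $|z_{ij}|\ge\frac12\delta_{ij}(|H_{ij}|+\nu)$. In both cases,

$$
\delta_{ij}^2\le2|z_{ij}|+16V_{ij}^2,\qquad\delta_{ij}\le\frac{2|z_{ij}|}\nu+4|V_{ij}|.\tag{A.6}
$$

Thus $\Delta^2\le2|z|(E)+C\tau$. Since $\Psi_E\le\Psi^\star$, (A.5) becomes

$$
\frac{\rho\tau}2+g(E)\le\tilde O(\epsilon)\big(|z|(E)+\chi_E\nu^2\big).\tag{A.7}
$$

We also record a consequence of $|V_{ij}|\lesssim\nu$:

$$
z_{ij}\ge\tfrac12H_{ij}^2-\tilde O(\nu^2).\tag{A.8}
$$

**Step 2: Bounds on the rows of $g$.** Let $\Omega=\{1,\dots,M\}$, and put

$$
a_i=\frac1{M-1}\sum_{j\ne i}|g_{ij}|,\qquad b_i=\frac1{M-1}\sum_{j\ne i}g_{ij},\qquad\bar a=\frac1M\sum_ia_i.
$$

By (3) and $\sum_ih_i=0$, we have $b_i=\big(\frac{\kappa}{2(e-1)}+O(1/M)\big)h_i$. Consequently,

$$
|h_i|\lesssim|b_i|\le a_i,\qquad|g(\Omega)|\lesssim M\bar a,\qquad|z_{ij}-g_{ij}|\lesssim a_i+a_j.\tag{A.9}
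$$

Let $|K|=e+2$. If $K$ is coherent, then so are its subsets. Apply Lemma A.2 using (A.7) and (A.9), and move the term $\tilde O(\epsilon)|g|(K)$ to the left. This gives

$$
\tfrac12|g|(K)\le-c_e\,g(K)+\tilde O(\epsilon)\Big(\sum_{i\in K}a_i+\chi_K\nu^2\Big).\tag{A.10}
$$

Average (A.10) first over all $K$, then over those containing $i$, and then over those containing $i$ and $j$. In the last two averages, pairs that avoid the fixed indices contribute $\tilde O(\bar a)$. We obtain, in turn,

$$
\bar a\lesssim\epsilon\nu^2,\qquad a_i\lesssim\max(-b_i,0)+\epsilon\nu^2,\qquad g_{ij}\lesssim a_i+a_j+\epsilon\nu^2.\tag{A.11}
$$

Let $L=\{i:b_i<-\theta\nu^2\}$ and $U=\Omega\setminus L$. Since $|L|\theta\nu^2\le M\bar a$, (A.11) gives

$$
|L|\lesssim N^{-1/36}\theta M,\qquad a_i\lesssim|b_i|\quad(i\in L),\qquad a_i\lesssim\theta\nu^2\quad(i\in U).\tag{A.12}
$$

**Step 3: Counting coherent sets.** Let $i\in U$. By (A.9), (A.11), and (A.12), $\sum_{j\ne i}|z_{ij}|\lesssim\theta M\nu^2$. Then (A.6) and $\|V\|_F\lesssim\nu$ give

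$$
\sum_{j\ne i}\delta_{ij}\lesssim\theta M\nu,\qquad\sum_{j\ne i}\delta_{ij}^2\lesssim\theta M\nu^2.\tag{A.13}
$$

The norm of the symmetric matrix $\nu S_U-H_U$ is at most its largest absolute row sum. Since $\|H\|\le C$ and $1/\nu\le M/\sqrt N$, it follows that

$$
\|S_U-I\|\lesssim\theta M.\tag{A.14}
$$

Now fix distinct $i,j\in U$. By (A.9), (A.11), and (A.12), $z_{ij}\lesssim\nu^2$. Hence $|H_{ij}|\lesssim\nu$ by (A.8). From (4) and (A.13),

$$
\nu^2\Big|\sum_{l\ne i,j}s_{il}s_{jl}\Big|\le C|H_{ij}|+\sum_{l\ne i,j}(\nu\delta_{il}+\nu\delta_{jl}+\delta_{il}\delta_{jl})\lesssim\theta M\nu^2.
$$

Together with the bound on $|L|$, this shows that

$$
X=\{l\in U\setminus\{i,j\}:s_{ij}s_{jl}s_{li}=1\}
$$

has $(1+\tilde O(\theta))M/2$ elements.

Define $T_{lk}=s_{il}s_{lk}s_{ki}$ for $l,k\in X$. The coherent $(e+2)$-subsets of $U$ containing $i$ and $j$ correspond to the $e$-subsets of $X$ on which all off-diagonal entries of $T$ equal $1$. The matrix $T$ is conjugate to $S_X$ by a diagonal sign matrix, so (A.14) allows $\beta\lesssim\theta M$ in Lemma A.3. The size hypothesis of that lemma holds with $t=e$, because

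$$
\Big(\frac2{1-\eta}\Big)^e\beta\eta^{-3/2}\lesssim N^{1/10-1/9+3/400}M=N^{-13/3600}M.
$$

We conclude that every pair in $U$ lies in

$$
(1+\tilde O(\eta))\,\mathcal N,\qquad\mathcal N=\frac{(M/2)^e}{e!\,2^{\binom e2}},\tag{A.15}
$$

coherent $(e+2)$-subsets of $U$. In particular, coherent sets of size $e$ exist.

**Step 4: The array $g$ vanishes.** Sum (A.10) over the coherent $(e+2)$-subsets of $U$, for which $\chi_K=0$, and divide by $\mathcal N$. By (A.15), each index lies in at most $2M\mathcal N$ of these sets. Since $|g|(U)\le M^2\bar a$, we get

$$
\tfrac12|g|(U)+c_e\,g(U)\lesssim\eta M^2\bar a.\tag{A.16}
$$

To restore the indices in $L$, write

$$
g(U)=g(\Omega)+2(M-1)\sum_{i\in L}|b_i|+g(L).
$$

By (A.8), (A.9), (A.12), and $|L|\nu^2\le\theta^{-1}\sum_{i\in L}|b_i|$,

$$
-g(L)\lesssim|L|^2\nu^2+|L|\sum_{i\in L}|h_i|\lesssim\frac{|L|}\theta\sum_{i\in L}|b_i|\lesssim N^{-1/36}M\sum_{i\in L}|b_i|.
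$$

Hence $g(U)\ge M\sum_{i\in L}|b_i|-\tilde O(M\bar a)$, and (A.16) gives

$$
|g|(U)+M\sum_{i\in L}|b_i|\lesssim\eta M^2\bar a.
$$

On the other hand, by (A.12),

$$
M(M-1)\bar a\le|g|(U)+2M\sum_{i\in L}a_i\lesssim|g|(U)+M\sum_{i\in L}|b_i|.
$$

Thus $\bar a\le(\log N)^CN^{-1/200}\bar a$, which forces $\bar a=0$ for large $N$.

By (A.9), every $h_i$ and every $z_{ij}$ is now zero. Applying (A.7) to one coherent set gives $\tau=0$, so $V=0$. Then $z_{ij}=0$ means $u_{ij}=0$, and $\Phi$ is an ETF. ■

### A.5. Proof of Theorem 4.2

Let $e\in\{3,4\}$. By Property 2.3, every ETF has $\overline{\mathrm{MSE}}_e\le B_e$, so we need only consider frames satisfying this inequality. Lemma A.1 applies to them. Let $\langle\cdot\rangle$ denote the average over $e$-subsets, and put

$$
\overline{u^2}=\frac1{M(M-1)}\sum_{i\ne j}u_{ij}^2,\qquad\mathcal D=\tau+\overline{u^2}.
$$

Then $\mathcal D=0$ exactly for ETFs. We will find a number $\Lambda$, depending only on $M$, $N$, and $e$, such that

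$$
\langle\Psi_E\rangle\ge\Lambda+c\mathcal D,\tag{A.17}
$$

with $\langle\Psi_E\rangle=\Lambda$ for ETFs. By Property 2.2, this proves the theorem.

**Step 1: A polynomial approximation.** Let $X=(x_{ij})$ be $H$ with its diagonal replaced by zero, and let $\psi_E=\Psi_E-\rho\tau$. For a simple graph $\Gamma$ on $E$, let $x^\Gamma$ be the product of the $x_{ij}$ over its edges. Call $\Gamma$ *even* if all its degrees are even.

Expand $(I-H_E)^{-1}$ in a power series, and group the monomials according to the edges that have odd exponent. Since $V_{ii}=\rho h_i$, this gives, for small $H_E$,

$$
\psi_E=\sum_{\Gamma\text{ even}}x^\Gamma f_\Gamma(y,h)+\sum_{i<j}V_{ij}\sum_{\Gamma\triangle\{ij\}\text{ even}}x^\Gamma f_\Gamma(y,h),\qquad y_{ij}=x_{ij}^2.\tag{A.18}
$$

The $f_\Gamma$ are power series that converge near the origin, with bounds uniform in $\rho$. Counting closed walks of lengths two and four gives

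$$
f_\emptyset(y,0)=e+\sum_{i\ne j}y_{ij}+\sum_{i\ne j}y_{ij}^2+2\sum_{i,j,l\text{ distinct}}y_{ij}y_{il}+O(|y|^3).\tag{A.19}
$$

Define a polynomial $\mathcal L_E$ from (A.18) as follows. In the first sum, replace each $f_\Gamma$ by its first-order Taylor polynomial at the point $y_{ij}=\nu^2$, $h=0$. In the second sum, replace each $f_\Gamma$ by its value at that point. Finally, add $2\sum u_{ij}u_{il}$, summed over distinct $i,j,l\in E$. The coefficients of $\mathcal L_E$ are bounded, and $\mathcal L_E=\psi_E$ for an ETF.

We compare $\psi_E$ with $\mathcal L_E$ in three cases, using small constants $\epsilon_0>\epsilon_1>0$ chosen in that order.

(i) *Every $|x_{ij}|$ in $E$ is at most $\epsilon_0$.* The second derivatives of $f_\emptyset$ differ by $O(\epsilon_0)$ from their values at the origin, and $x^\Gamma=O(\epsilon_0)$ for nonempty $\Gamma$. Apply Taylor's theorem and (A.19), and bound the mixed products of $u$, $h$, and $V$ by the arithmetic–geometric mean inequality. For small $\epsilon_0$, this gives

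$$
\psi_E-\mathcal L_E\ge\frac12\sum_{i\ne j\in E}u_{ij}^2-C\Big(\sum_{i\in E}h_i^2+\|V_E\|_F^2\Big).
$$

(ii) *One pair has $|x_{ij}|>\epsilon_0$, and the entries for all other pairs in $E$ have modulus at most $\epsilon_1$.* Since

$$
(I-H_E)^{-1}\succeq I+H_E+H_E^2+H_E^3+\rho H_E^4
$$

and $I+V_E\succeq0$, we have $\psi_E\ge e+2x_{ij}^2+2\rho x_{ij}^4-C(\epsilon_1+\nu)$. Every nonempty even graph has an edge other than $ij$, so $\mathcal L_E=e+2x_{ij}^2+O(\epsilon_1+\nu)$. For small $\epsilon_1$, it follows that $\psi_E-\mathcal L_E\ge\rho\epsilon_0^4$.

(iii) *One entry exceeds $\epsilon_0$ in modulus, and the entry for another pair exceeds $\epsilon_1$.* Here we use only $\psi_E\ge0$, which gives $\psi_E-\mathcal L_E\ge-C$.

Each row of $H$ has $O(1)$ entries of modulus above $\epsilon_1$. So, given that a random $E$ contains a specified pair, the probability that another of its pairs has such an entry is $O(1/M)$. Case (iii) therefore accounts for a fraction $O(1/M)$ of the sets in cases (ii) and (iii). Since the $u_{ij}$ are bounded, the three cases and Lemma A.1 give

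$$
\langle\psi_E\rangle\ge\langle\mathcal L_E\rangle+c\,\overline{u^2}-C\tau/M.\tag{A.20}
$$

It remains to show that $\langle\mathcal L_E\rangle=\Lambda+O(\mathcal D/M)$. We average each term of $\mathcal L_E$ over ordered tuples of distinct indices. The nonempty even graphs that occur are triangles and four-cycles.

**Step 2: The terms $x^\Gamma$.** For $k\le4$, Property 2.1 gives $H^k=p_kI+q_kH$, with bounded coefficients depending only on $M$ and $N$. Let $D=H-X$. Then

$$
\operatorname{tr}(H^{k-1}D)=p_{k-1}\sum_ih_i+q_{k-1}\sum_ih_i^2=O(\tau).
$$

Since $\|D\|_F^2=O(\tau)$, we obtain $\operatorname{tr}X^k=N+(M-N)(-\alpha)^k+O(\tau)$.

The sum of $x^\Gamma$ over labeled triangles is $\operatorname{tr}X^3$. The sum over labeled four-cycles is

$$
\operatorname{tr}X^4-2\sum_i(X^2)_{ii}^2+\sum_{i\ne j}x_{ij}^4.
$$

By (3),

$$
\sum_i(X^2)_{ii}^2=M\alpha^2+O(\tau),\qquad\sum_{i\ne j}x_{ij}^4=M(M-1)\nu^4+O(M^2\mathcal D).
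$$

After division by the number of tuples, each sum is a number independent of the frame, plus $O(\mathcal D/M)$.

**Step 3: The remaining terms.** By (3), the averages of $h_i$, $u_{ij}$, and $x_{ij}V_{ij}$ are $O(\tau/M^2)$. The average of $u_{ij}u_{il}$ is $O(\mathcal D/M)$, because the corresponding sum is $\sum_i(\sum_{j\ne i}u_{ij})^2-\sum_{i\ne j}u_{ij}^2$.

Every other term is $h_ix^\Gamma$, $u_{ij}x^\Gamma$, or $V_{ij}x^\Gamma$, where some edge of $\Gamma$ has an endpoint other than $i$ and $j$. For $h_ix^\Gamma$, choose any second index of the tuple as $j$. Fix $i$ and $j$, and sum $x^\Gamma$ over the placements of its other nonisolated vertices. Up to exchanging $i$ and $j$, the results are as follows.

| Even graph $\Gamma$ | Sum for $\Gamma$ | Sum for $\Gamma\triangle\{ij\}$ |
|---|---|---|
| Triangle through $i$ and $j$ | $x_{ij}(X^2)_{ij}$ | $(X^2)_{ij}$ |
| Triangle through $i$ but not $j$ | $t_{ij}$ | $x_{ij}t_{ij}$ |
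| Four-cycle with side $ij$ | $x_{ij}\pi_{ij}$ | $\pi_{ij}$ |
| Four-cycle with diagonal $ij$ | $w_{ij}$ | $x_{ij}w_{ij}$ |

Here

$$
\begin{aligned}
t_{ij}&=(X^3)_{ii}-2x_{ij}(X^2)_{ij},\\
\pi_{ij}&=(X^3)_{ij}-x_{ij}\big((X^2)_{ii}+(X^2)_{jj}\big)+x_{ij}^3,\\
w_{ij}&=(X^2)_{ij}^2-\sum_{l\ne i,j}x_{il}^2x_{jl}^2.
\end{aligned}
$$

Write $\approx$ between arrays indexed by $i\ne j$ if their difference has mean square $O(\mathcal D)$. This relation respects sums and products of bounded arrays. Since $\|X^k-H^k\|_F^2=O(\tau)$,

$$
x_{ij}^2\approx\nu^2,\qquad(X^k)_{ij}\approx q_kx_{ij},\qquad(X^k)_{ii}\approx p_k.
$$

The symmetric matrix $(x_{il}^2)$ has bounded row sums, and hence bounded norm. Therefore

$$
\sum_{l\ne i,j}x_{il}^2x_{jl}^2=\nu^2\big((X^2)_{ii}-x_{ij}^2\big)+\sum_{l\ne i,j}x_{il}^2u_{lj}\approx\nu^2(\alpha-\nu^2).
$$

Thus each entry in the middle column of the table is $\approx$ a bounded constant. Each entry in the last column is $\approx$ a bounded constant times $x_{ij}$.

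Multiply the former by $h_i$ or $u_{ij}$ and the latter by $V_{ij}$, and average over $i\ne j$. The main parts contribute $O(\tau/M^2)$. The errors contribute $O(\mathcal D)$ by the Cauchy–Schwarz inequality, since $h_i$, $u_{ij}$, and $V_{ij}$ each have mean square $O(\mathcal D)$. Finally, divide by the number of placements, which is at least $M-2$. Each of these terms thus has average $O(\mathcal D/M)$.

We have shown that $\langle\mathcal L_E\rangle=\Lambda+O(\mathcal D/M)$, with $\Lambda$ independent of the frame. With (A.20) and $\Psi_E=\rho\tau+\psi_E$, this gives (A.17). For an ETF, $\Psi_E=\mathcal L_E$ and $\mathcal D=0$, so $\langle\Psi_E\rangle=\Lambda$. ■

### A.6. Proof of Theorem 4.3

We use the Steiner ETFs of [5] that come from the complete graph, with a free choice of signs. Let $v=2^k$. For each $x\in\{1,\dots,v\}$, choose a bijection $\ell_x$ from $\{1,\dots,v\}\setminus\{x\}$ onto $\mathbb F_2^k\setminus\{0\}$. Choose signs $\omega_{xy}$ for $x<y$, and put $\omega_{xy}=1$ for $x>y$.

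Index the coordinates of $\mathbb R^N$ by the unordered pairs from $\{1,\dots,v\}$. For $a\in\mathbb F_2^k$, let $\varphi_{x,a}$ have the entry

$$
\frac{\omega_{xy}(-1)^{a\cdot\ell_x(y)}}{\sqrt{v-1}}
$$

at $\{x,y\}$ for each $y\ne x$, and zero elsewhere. We call $\{\varphi_{x,a}\}_a$ the $x$th *group*. Its members are unit vectors that sum to zero and have mutual inner products $-1/(v-1)$. For $x<y$,

$$
\langle\varphi_{x,a},\varphi_{y,b}\rangle=\frac{\omega_{xy}(-1)^{a\cdot\ell_x(y)+b\cdot\ell_y(x)}}{v-1}.
$$

The Welch bound for these sizes is $1/(v-1)$, so every choice of signs gives an ETF. Here $\nu=1/(v+1)$.

(a) Since $e\le v$, Property 2.3 applies. If all $\omega_{xy}=1$, the vectors $\varphi_{x,0}$ form a coherent set of size $v$. Hence $\mathrm{MSE}_e^{\max}=B_e$.

For the second frame, choose the signs independently and uniformly, as in Erdős's bound for Ramsey numbers [4]. Let $t=2\log_2M+3$. A given set of $t$ vectors from distinct groups is coherent with probability $2^{-(t-1)(t-2)/2}<M^{-t}$. So for some choice of signs, no such set is coherent.

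A coherent set contains at most two vectors from any group, because three would have sign product $-1$. Since $e\ge2t$, the chosen frame has no coherent set of size $e$. Property 2.3 gives $\mathrm{MSE}_e^{\max}<B_e$.

(b) Constants in this part may depend on $e$. For $k\ge3$, there are four distinct nonzero vectors in $\mathbb F_2^k$ with sum zero. We can therefore choose the bijections so that

$$
\sum_{y\le5,\ y\ne x}\ell_x(y)=0\qquad\text{for }x=1,\dots,5.\tag{A.21}
$$

Regard

$$
\sum_{|E|=e}\Psi_E=\sum_{|E|=e}\ \sum_{n\ge0}\nu^n\operatorname{tr}S_E^n
$$

as a function of the signs, expanded as a multilinear polynomial [14]. It is enough to show that the coefficient of $\prod_{x<y\le5}\omega_{xy}$ is nonzero.

A closed walk in $E$ contributes to this coefficient only if it passes an odd number of times between each two of the first five groups. So $E$ must meet all five groups, and the walk must have length at least $10$. Each such $E$ contributes $O(\nu^{10})$.

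Suppose that $E$ meets each of these groups exactly once. The contributing walks of length $10$ are then the Euler circuits of the complete graph on the five corresponding vectors. Such circuits exist, and by (A.21) each contributes with sign $+1$. So $E$ contributes at least $\nu^{10}-O(\nu^{11})$.

Among the sets that meet all five groups, only a fraction $O(1/v)$ meet one of them more than once. The coefficient is therefore positive for large $v$. Hence $\overline{\mathrm{MSE}}_e$ is not the same for all choices of signs. ■

## REFERENCES

1. H. Avron and C. Boutsidis, Faster subset selection for matrices and applications, *SIAM J. Matrix Anal. Appl.* **34** (2013), 1464–1499.
2. B. Barber, D. Kühn, A. Lo, R. Montgomery, and D. Osthus, Fractional clique decompositions of dense graphs and hypergraphs, *J. Combin. Theory Ser. B* **127** (2017), 148–186.
3. B. G. Bodmann and V. I. Paulsen, Frames, graphs and erasures, *Linear Algebra Appl.* **404** (2005), 118–146.
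4. P. Erdős, Some remarks on the theory of graphs, *Bull. Amer. Math. Soc.* **53** (1947), 292–294.
5. M. Fickus, D. G. Mixon, and J. C. Tremain, Steiner equiangular tight frames, *Linear Algebra Appl.* **436** (2012), 1014–1027.
6. V. K. Goyal, J. Kovačević, and J. A. Kelner, Quantized frame expansions with erasures, *Appl. Comput. Harmon. Anal.* **10** (2001), 203–233.
7. M. Haikin, M. Gavish, D. G. Mixon, and R. Zamir, Asymptotic frame theory for analog coding, *Found. Trends Commun. Inform. Theory* (2021); arXiv:2108.12618.
8. M. Haikin, R. Zamir, and M. Gavish, Frame moments and Welch bound with erasures, arXiv:1801.04548, 2018.
9. M. Haikin and R. Zamir, Analog coding of a source with erasures, *in* "Proc. IEEE Int. Symp. Inform. Theory, Barcelona, 2016," pp. 2074–2078.
10. R. B. Holmes and V. I. Paulsen, Optimal frames for erasures, *Linear Algebra Appl.* **377** (2004), 31–51.
11. M. Krivelevich and B. Sudakov, Pseudo-random graphs, *in* "More Sets, Graphs and Numbers," pp. 199–262, Springer, Berlin, 2006.
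12. D. Kunisky, Generic MANOVA limit theorems for products of projections, arXiv:2301.09543, 2023.
13. G. Kutyniok, A. Pezeshki, R. Calderbank, and T. Liu, Robust dimension reduction, fusion frames, and Grassmannian packings, *Appl. Comput. Harmon. Anal.* **26** (2009), 64–76.
14. R. O'Donnell, "Analysis of Boolean Functions," Cambridge Univ. Press, New York, 2014.
15. J. J. Seidel, A survey of two-graphs, *in* "Colloquio Internazionale sulle Teorie Combinatorie," Vol. I, pp. 481–511, Accad. Naz. Lincei, Rome, 1976.
16. T. Strohmer and R. W. Heath, Jr., Grassmannian frames with applications to coding and communication, *Appl. Comput. Harmon. Anal.* **14** (2003), 257–275.
17. L. R. Varshney, Frame-coded legged locomotion over noisy terrain, arXiv:2609.10273, 2026.
18. L. R. Welch, Lower bounds on the maximum cross correlation of signals, *IEEE Trans. Inform. Theory* **20** (1974), 397–399.
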